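# Dichotomy for Query Answering under Inclusion Dependencies on K-Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $\mathbb K$-database, finitely many tuples carry non-zero annotations from a monoid $\mathbb K$, and an inclusion dependency compares marginal sums in the natural order of $\mathbb K$. We study open-world query answering under such dependencies: does a union of conjunctive queries hold in the support of every $\mathbb K$-database that satisfies the dependencies and contains some given facts? We settle this problem for every non-trivial positive commutative monoid. The answer depends only on the *absorption rank* of $\mathbb K$, an invariant with values $0,1,2,\dots,\omega,\infty$, and distinct ranks give distinct entailment relations. The same classification holds for the functional dependencies entailed by functional and inclusion dependencies. Query answering is always decidable, and its complexity obeys a dichotomy. For ranks $0$, $\omega$ and $\infty$, which cover all positive semirings, it is PSPACE-complete and first-order rewritable. For every other rank it is 2EXPTIME-complete, and coNP-complete in data complexity. Over bags, it coincides with classical query answering once the dependencies are closed under weak symmetry.

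## 1 Introduction

Since the work of Green, Karvounarakis, and Tannen (2007), annotated relations have served as a common language for sets, bags, probability distributions and provenance. A recurring aim is to find out which algebraic properties of the annotations are responsible for a given theorem of database theory. When only marginalisation is involved, the appropriate annotations are positive commutative monoids (Atserias and Kolaitis 2025).

Hannula, Ismikhanov, and Virtema (2026) pursued this aim for *inclusion dependencies* (INDs). An IND $R[\vec A]\le S[\vec B]$ requires each sequence of values to have at most as much weight in the columns $\vec A$ of $R$ as in the columns $\vec B$ of $S$. They showed that implication between INDs divides the monoids into two classes. The classical axioms are complete for weakly absorptive monoids, while weakly cancellative monoids need one more rule, weak symmetry.

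This paper treats the other basic reasoning task for INDs, *open-world query answering*. For a finite set of facts $D$, a finite set of INDs $\Sigma$, and a union of conjunctive queries $q$, we write $D,\Sigma\models_{\mathbb K}q$ if $q$ holds in the support of every $\mathbb K$-database that satisfies $\Sigma$ and whose support contains $D$. Supports are finite. Already for ordinary databases, the finite version of this problem remained open for two decades (Johnson and Klug 1984; Rosati 2011).

**Example 1 (Orders and transfers).** Consider relations $\mathsf{Order}(\mathit{acct})$ and $\mathsf{Transfer}(\mathit{from},\mathit{to})$. Payment orders are covered by outgoing transfers, and every account pays out at least what it receives:
$$\mathsf{Order}[\mathit{acct}]\le\mathsf{Transfer}[\mathit{from}],\qquad \mathsf{Transfer}[\mathit{to}]\le\mathsf{Transfer}[\mathit{from}].$$
Given $\mathsf{Order}(a)$, must some account with an order receive a transfer? If the annotations are amounts, it must, since summing over all accounts forces equality in the second IND.

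Suppose instead that amounts come in two tiers, and a sum records only its highest tier. Then $\mathsf{Order}(a)$ and $\mathsf{Transfer}(a,b)$ in the low tier, with $\mathsf{Transfer}(b,b)$ in the high tier, form a counterexample. If we add $\mathsf{Transfer}[\emptyset]\le\mathsf{Order}[\emptyset]$, the query becomes entailed for any number of tiers, but it is still not entailed over sets.

**Our contributions.** We assign to each non-trivial positive commutative monoid an *absorption rank* in $\{0,1,\dots,\omega,\infty\}$. It measures the length of chains in which each element is absorbed by the next. We prove three results, summarised in Table 1.

1. *Classification* (Theorem 24). Two monoids give the same query entailments if and only if they have the same rank. The same holds for the functional dependencies (FDs) entailed by FDs and INDs. The weakly absorptive monoids thus split into an infinite strict hierarchy.
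2. *Reduction to the classical problem* (Theorem 16). For ranks $\rho\in\{0,\omega,\infty\}$, query answering coincides with classical query answering, over possibly infinite databases, under an explicit set of INDs $\Sigma^\rho$. For rank $0$, weak symmetry accounts for all new consequences. Rank $\omega$ needs a local form of that rule.
3. *Dichotomy* (Theorem 25). Query answering is decidable for every monoid, with the tight combined complexity shown in the table. The 2EXPTIME and coNP upper bounds extend to inputs that prescribe lower bounds on annotations, provided the ranks of these bounds are given (Corollary 20).

| Rank | Examples | Combined complexity | Data complexity |
|---|---|---|---|
| $0$ | $\mathbb N$, $\mathbb R_{\ge0}$, $\mathbb N[X]$ | PSPACE-complete | in AC$^0$ |
| $1\le k<\omega$ | amounts in $k+1$ tiers | 2EXPTIME-complete | coNP-complete |
| $\omega$ | best score with number of witnesses | PSPACE-complete | in AC$^0$ |
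| $\infty$ | $\mathbb B$, tropical, Viterbi | PSPACE-complete | in AC$^0$ |

*Table 1: Query answering under INDs. The bounds for the Boolean monoid $\mathbb B$ are classical.*

A countermodel has to balance all marginals without creating a match of the query. The $\oplus$-chase of Hannula, Ismikhanov, and Virtema balances the marginals, but it reuses a single null value and so creates matches. We instead split annotations into unit rows, represent INDs as maps between rows, and pass to finite covers of the resulting graph.

**Related work.** The Boolean case is due to Johnson and Klug (1984) and Rosati (2011); see also Bárány, Gottlob, and Otto (2014). Reversing cycles of dependencies to capture finiteness goes back to Cosmadakis, Kanellakis, and Vardi (1990). It has been used for query answering in Horn description logics (Ibáñez-García, Lutz, and Schneider 2014) and under FDs with unary INDs (Amarilli and Benedikt 2020). Our rank $0$ theorem has the same form, for weighted INDs of any arity.

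Hirvonen (2025) axiomatises FDs with unary INDs over classes of semirings. Barlag et al. (2025) study which supports of locally consistent families a monoid can realise, and show that $\mathbb N$ and $\mathbb R_{\ge0}$ agree. Nikolaou et al. (2017) study a different problem, the multiplicities of answers under description logic inclusions over possibly infinite bags.

Our covers come from a theorem of Herwig and Lascar (2000), in the manner of the finite model construction of Grädel (1999). Linear inequalities over types are a standard tool of finite model reasoning (Calvanese 1996).

## 2 Preliminaries

Every monoid $\mathbb K=(K,\oplus,0)$ in this paper is commutative, has a non-zero element, and is *positive*: $a\oplus b=0$ only if $a=b=0$. We write $a\le b$ if $a\oplus c=b$ for some $c$. This *natural order* is a preorder, compatible with $\oplus$ and preserved by homomorphisms. The $m$-fold sum of $a$ is written $ma$.

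Each relation name $R$ has a finite non-empty set of attributes $\mathrm{Att}(R)$, and schemas are finite. A *structure* is a set of facts $R(t)$, and a *database* is a finite structure. A *$\mathbb K$-database* annotates every fact with an element of $K$, so that its *support*, the set of facts with non-zero annotation, is finite. The marginal $R[\vec A](\vec a)$ is the sum of the annotations of the facts $R(t)$ with $t(\vec A)=\vec a$. A tuple is *injective* if its values are pairwise distinct.

In an IND $\sigma=R[\vec A]\le S[\vec B]$, the sequences $\vec A$ and $\vec B$ are repetition-free and have the same length, possibly zero. The IND holds if $R[\vec A](\vec a)\le S[\vec B](\vec a)$ for all $\vec a$. In structures it is read as set inclusion. We put $\sigma(A_i)=B_i$ and call $S[\vec B]\le R[\vec A]$ the *inverse* of $\sigma$.

A *$\mathbb K$-model* of a finite set $\Sigma$ of INDs is a $\mathbb K$-database that satisfies $\Sigma$. By positivity, its support is a $\mathbb B$-model. Sums of $\mathbb K$-models are $\mathbb K$-models. So are their images under maps on values, where the annotations of facts with the same image are added.

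The *position graph* $G_\Sigma$ has a vertex $R[\vec C]$ for every repetition-free sequence $\vec C$ of attributes of $R$. If $\sigma=R[\vec A]\le S[\vec B]$ is in $\Sigma$ and $\vec C$ consists of attributes from $\vec A$, there is a $\sigma$-edge from $R[\vec C]$ to $S[\sigma(\vec C)]$. Each path expresses an IND that holds in all $\mathbb K$-models of $\Sigma$.

We call $\sigma$ *cyclic on* a set $Z$ of attributes from $\vec A$ if, for an enumeration $\vec C$ of $Z$, this edge lies within a strongly connected component. The choice of enumeration is immaterial. If $\sigma$ is cyclic on $Z$, it is cyclic on every subset of $Z$.

Conjunctive queries (CQs), their unions (UCQs), and FDs are evaluated on supports. Unless stated otherwise, queries are Boolean and constant-free. A constant $c$ can be simulated by a fresh unary relation whose only fact in $D$ holds $c$, so we use constants freely in reductions.

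We write $\mathrm{QA}(\mathbb K)$ for the problem of deciding $D,\Sigma\models_{\mathbb K}q$. For data complexity, $\Sigma$ and $q$ are fixed. We write $D,\Sigma\models q$ if $q$ holds in every structure, finite or infinite, that contains $D$ and satisfies $\Sigma$. We use two classical results.

**Theorem 2.** *Let $D$ be a database, $\Sigma$ a finite set of INDs, and $q$ a UCQ.*

1. (Rosati 2011) *$D,\Sigma\models_{\mathbb B}q$ if and only if $D,\Sigma\models q$.*
2. (Calì, Lembo, and Rosati 2003) *$D,\Sigma\models q$ if and only if a CQ true in $D$ can be obtained from a disjunct of $q$ by repeating the following steps:*
   - *Identify two variables.*
   - *For $R[\vec A]\le S[\vec B]$ in $\Sigma$, take an $S$-atom whose variables outside $\vec B$ each occur only once in the query. Replace it by an $R$-atom that has its $\vec B$-variables at $\vec A$ and fresh variables elsewhere.*

The next lemma, proved in Appendix A, lets us use unions in lower bounds.

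**Lemma 3.** *There are polynomial-time translations $(\Sigma,q)\mapsto(\Sigma',q')$ and $D\mapsto D'$ such that $q'$ is a CQ and, for every $\mathbb K$, we have $D,\Sigma\models_{\mathbb K}q$ if and only if $D',\Sigma'\models_{\mathbb K}q'$.*

## 3 Absorption Rank

We first replace an arbitrary monoid by one from a fixed list. Ranks are ordered by $0<1<\dots<\omega<\infty$.

**Definition 4.** A *chain of length $k$* is a sequence of non-zero elements $a_0,\dots,a_k$ with $a_i\oplus a_{i+1}=a_{i+1}$ for all $i<k$. For $d\ne0$, let $\mathrm{rk}(d)=\infty$ if $d\le e$ for some $e$ with $e\oplus e=e$. Otherwise, let $\mathrm{rk}(d)\le\omega$ be the supremum of the lengths of the chains with $d\le a_0$. The *absorption rank* of $\mathbb K$ is $\mathrm{rk}(\mathbb K)=\sup_{d\neq0}\mathrm{rk}(d)$.

In the terminology of Hannula, Ismikhanov, and Virtema, rank $0$ means weakly cancellative, rank at least $k$ means $k$-absorptive, and rank $\infty$ means self absorptive.

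Let $\mathbb L_\omega$ consist of $0$ and the pairs $(i,m)$ of integers with *level* $i\ge0$ and *multiplicity* $m\ge1$. Put $(i,m)\oplus(i,m')=(i,m+m')$, and let the sum of two pairs of different levels be the pair of higher level. The natural order is lexicographic. Let $\mathbb L_k$ be the submonoid with levels at most $k$, and let $\mathbb L_\infty=\mathbb B$. Then $\mathbb L_0\cong\mathbb N$ and $\mathrm{rk}(\mathbb L_\rho)=\rho$ for all $\rho$.

The product $(i,m)(j,m')=(i+j,mm')$ makes $\mathbb L_\omega$ a semiring. It records the best score of a derivation and the number of derivations that attain it. Recall that a semiring is *positive* if its additive monoid is positive and it has no zero divisors.

**Proposition 5.** *The additive monoid of a positive semiring has rank $0$, $\omega$ or $\infty$.*

*Proof.* If $a\oplus b=b$ with $a,b\neq0$, then $a^k,a^{k-1}b,\dots,b^k$ is a chain for every $k$. ∎

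**Lemma 6.** *Let $d\ne0$ and $\rho\le\mathrm{rk}(d)$, with $\rho\ne\omega$. There is a homomorphism $f\colon\mathbb L_\rho\to\mathbb K$ such that $d\le f(x)$ for all $x\neq0$.*

*Proof.* If $\rho=\infty$, send $1$ to an idempotent above $d$. Otherwise there is a chain $a_0,\dots,a_\rho$ with $d\le a_0$. It satisfies $a_i\oplus a_j=a_j$ for all $i<j$, so $(i,m)\mapsto ma_i$ is a homomorphism. ∎

For the converse direction, consider a *system* $\mathcal E$ over a finite index set $T$. By this we mean a finite set of inequalities
$$\bigoplus_{t\in P}x_t\le\bigoplus_{t\in Q}x_t\qquad(P,Q\subseteq T).$$
Put $T_0=T$. Given $T_i$, let $\mathcal E_i$ consist of the inequalities with $Q\subseteq T_i$. Let $w_i\in\mathbb N^T$ be a solution of $\mathcal E_i$ with the largest support, and put $T_{i+1}=\{t: w_i(t)=0\}$. Such a solution exists because solutions can be added. Linear programming finds one in polynomial time.

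By induction $\mathcal E_{i+1}\subseteq\mathcal E_i$, so $w_i$ solves $\mathcal E_{i+1}$ and the sets $T_i$ decrease. They stabilise within $|T|$ steps at a set $T_\omega$.

This layering is familiar from coherent conditional probability (Coletti and Scozzafava 2002). The second part of the next lemma is in the spirit of Tarski's (1938) alternative between measures and paradoxical decompositions.

**Lemma 7.**

1. *For each $k\in\mathbb N$, the system $\mathcal E$ has an $\mathbb L_k$-solution with support $T\setminus T_{k+1}$.*
2. *Let $x$ be a $\mathbb K$-solution with $x_t\ne0$. If $t\in T_k$, then $\mathrm{rk}(x_t)\ge k$. If $t\in T_\omega$, then $\mathrm{rk}(x_t)=\infty$.*

*Proof.* (1) In every inequality, $Q\subseteq T_i$ implies $P\subseteq T_i$. Indeed, for $i\geq1$ the vector $w_{i-1}$ satisfies the inequality and vanishes on $Q$.

Put $x_t=(k-i,w_i(t))$ for $t\in T_i\setminus T_{i+1}$ and $i\le k$, and put $x_t=0$ on $T_{k+1}$. Given an inequality, take the largest $i\le k+1$ with $Q\subseteq T_i$. If $i=k+1$, both sides vanish. Otherwise the right side is $(k-i,\sum_{Q}w_i(t))$. The left side is zero, has a lower level, or equals $(k-i,\sum_{P}w_i(t))$. In each case the inequality holds.

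(2) Write $u_i=\bigoplus_{s\in T_i}x_s$. Every non-negative rational solution of $\mathcal E_i$ vanishes on $T_{i+1}$. By Farkas' lemma, some non-negative integer combination of the inequalities in $\mathcal E_i$ therefore has the form
$$\bigoplus_s\alpha_sx_s\le\bigoplus_s\beta_sx_s,$$
where $\alpha_s\ge\beta_s$ for all $s$, and $\alpha_s\ge\beta_s+1$ for $s\in T_{i+1}$. This combination holds in $\mathbb K$. Calling its right side $b$, we obtain $u_{i+1}\oplus b\le b$.

Since $\beta$ vanishes outside $T_i$, we can add the same element to both sides so that $b$ becomes a positive multiple $v_i$ of $u_i$. Iteration gives
$$mu_{i+1}\oplus v_i\le v_i\quad\text{for all }m.\tag{1}$$
Choose $c_{i+1}$ with $v_{i+1}\oplus c_{i+1}\oplus v_i=v_i$. Put $c_0=0$ and $a_i=v_i\oplus c_i$. Then $a_{i+1}\oplus a_i=a_i$. If $t\in T_k$, then $x_t\le a_k$, and $a_k,\dots,a_0$ is a chain of length $k$.

If $t\in T_\omega$, take $i$ with $T_{i+1}=T_i$. By (1), $v_i\oplus v_i\oplus c=v_i$ for some $c$. Then $v_i\oplus c$ is an idempotent above $x_t$. ∎

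**Theorem 8.** *Let $\rho=\mathrm{rk}(\mathbb K)$. For every $\Sigma$, the $\mathbb K$-models and the $\mathbb L_\rho$-models of $\Sigma$ have the same supports.*

*Proof.* Lemma 6 turns an $\mathbb L_\rho$-model into a $\mathbb K$-model with the same support. For $\rho=\omega$, we use here that a model has only finitely many levels.

The converse is immediate for $\rho=\infty$. Otherwise, let $T$ be the support of a $\mathbb K$-model. The instances of the INDs form a system over $T$, and the annotations are a solution without zeros. By Lemma 7(2), $T_{k+1}=\emptyset$ for some finite $k\le\rho$. Lemma 7(1) gives an $\mathbb L_k$-model with support $T$. ∎

## 4 Row Graphs

This section provides the tools for building models that avoid a query.

A *row graph* for $\Sigma$ is a directed multigraph whose vertices, called *rows*, are labelled by relation names. Each edge is labelled by some $\sigma=R[\vec A]\le S[\vec B]$ in $\Sigma$ and leads from an $R$-row to an $S$-row. At most one $\sigma$-edge leaves each row. We use three further notions.

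- The graph is *complete* if a $\sigma$-edge leaves every $R$-row, for every such $\sigma$.
- A *filling* gives each row $r$ an injective tuple $t_r$, so that $t_r(\vec A)=t_s(\vec B)$ for every $\sigma$-edge from $r$ to $s$.
- A *$k$-levelling* gives each row a level $\ell(r)\in\{0,\dots,k\}$ that does not decrease along edges. For each $\sigma$, a row may be entered by at most one $\sigma$-edge from its own level.

**Lemma 9.** *The tuples of a finite, complete, filled row graph form a $\mathbb B$-model of $\Sigma$. If the graph has a $k$-levelling, they form the support of an $\mathbb L_k$-model.*

*Proof.* The first claim is clear. For the second, give row $r$ the weight $(\ell(r),1)$, and annotate each fact with the total weight of the rows that carry it. The $\sigma$-predecessors of a row $s$ together weigh at most as much as $s$. Summing over the $S$-rows with $t_s(\vec B)=\vec a$ gives $R[\vec A](\vec a)\le S[\vec B](\vec a)$. ∎

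A *cover* of a row graph $\Gamma$ is a row graph with a label-preserving graph map onto $\Gamma$ that is bijective on the edges entering, and on the edges leaving, each row. Covers inherit completeness and levellings.

If $\Gamma$ is connected, ignoring directions, its universal cover $\widetilde\Gamma$ is a tree. We give $\widetilde\Gamma$ the *free filling*, in which two cells have the same value only if the edges force this. Since each edge matches attributes injectively, the resulting tuples are injective. The rows that contain a given value form a subtree, and the edges of that subtree pass the value on.

**Theorem 10** (Herwig and Lascar 2000, Theorem 3.2). *Let $\mathcal F$ be a finite set of finite structures in a finite relational language. Call a structure $\mathcal F$-free if no member of $\mathcal F$ maps homomorphically to it. Let $U_0$ be a finite induced substructure of an $\mathcal F$-free structure $U$. Let $p_1,\dots,p_m$ be partial automorphisms of $U_0$ that extend to automorphisms of $U$. Then they extend to automorphisms of a finite $\mathcal F$-free structure containing $U_0$.*

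**Lemma 11.** *Let $\Gamma$ be a finite connected row graph and $n\ge1$. There is a finite connected filled cover $\Gamma'$ with the following property. For any $n$ rows of $\Gamma'$, a single map on values sends the tuple of each of them to the tuple of a row of $\widetilde\Gamma$ that lies over the same row of $\Gamma$.*

*Proof.* Let $F$ be the free group on the edges of $\Gamma$. Consider the cover with rows $(r,g)$ for $g\in F$, and with an edge from $(r,g)$ to $(s,ge)$ for each edge $e$ from $r$ to $s$. It is a disjoint union of copies of $\widetilde\Gamma$. Fill it freely. Let $U$ be the structure that has, for each row $r$ of $\Gamma$, the relation $P_r=\{t_{(r,g)}:g\in F\}$. Left multiplication by $F$ induces automorphisms of $U$.

Let $\mathcal F$ consist, up to isomorphism, of the structures with at most $n$ facts that have no homomorphism to $U$. Let $U_0$ be induced by the values in all rows $(r,1)$ and $(r,e)$. Let $p_e$ be the action of $e$, restricted to the values in the rows $(r,1)$. Theorem 10 gives a finite $\mathcal F$-free structure $V$ with automorphisms $h_e\supseteq p_e$. Let $H$ be the finite group that they generate.

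Take the cover with rows $(r,h)$ for $h\in H$, and with edges from $(r,h)$ to $(s,hh_e)$. Give $(r,h)$ the tuple $h(t_{(r,1)})$. This is a filling, because an edge $e$ labelled $R[\vec A]\le S[\vec B]$ satisfies
$$t_{(r,1)}(\vec A)=t_{(s,e)}(\vec B)=h_e(t_{(s,1)}(\vec B)).$$
The tuple of $(r,h)$ belongs to $P_r$ in $V$. As $V$ is $\mathcal F$-free, any $n$ of these facts map homomorphically to $U$, and hence to a single copy of $\widetilde\Gamma$. Any connected component of the cover can serve as $\Gamma'$. ∎

From now on, $n$ bounds the number of atoms in each disjunct of $q$. An *$R$-pattern* is a CQ with at most $n$ atoms whose free variables are among the attributes of $R$. Patterns are taken up to renaming of bound variables. The *profile* of an $R$-tuple in a model is the set of $R$-patterns that are true of it in the support. For a set $\Pi$ of $R$-patterns and a fact $\alpha=R(t)$, let $\Pi(\alpha)$ be the set of sentences obtained by substituting $t$ for the free variables.

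**Lemma 12.** *For each fact $\alpha=R(t)$ of $D$, suppose we have a $\mathbb K$-model of $\Sigma$ whose support contains an injective $R$-tuple $t_\alpha$ with profile contained in $\Pi_\alpha$. If $\bigcup_\alpha\Pi_\alpha(\alpha)$ does not logically imply $q$, then $D,\Sigma\not\models_{\mathbb K}q$. In the countermodel, the annotation of $\alpha$ is at least that of $t_\alpha$.*

*Proof.* Rename values so that the models are disjoint from each other and from $D$. In the model for $\alpha=R(t)$, map $t_\alpha$ to $t$ and fix all other values. The sum of the images is a $\mathbb K$-model with the stated annotations.

Suppose a disjunct of $q$ has a match in this sum. For each fact used, choose a preimage in one of the models. The facts chosen in the model for $\alpha$ form a pattern in $\Pi_\alpha$, once we read the values of $t_\alpha$ as free variables and quantify the rest. The models share no other values, so these patterns, instantiated in $D$, together imply $q$. This is a contradiction. ∎

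## 5 Monoids of Rank 0, ω or ∞

For these ranks we translate $\Sigma$ into classical INDs. Put $\Sigma^\infty=\Sigma$. Let $\Sigma^0$ extend $\Sigma$ with the inverses of those members that are cyclic on $\emptyset$. This is equivalent to closing $\Sigma$ under the standard rules and weak symmetry.

The set $\Sigma^\omega$ uses a new relation name $R^Z$, with the attributes of $R$, for each $Z\subseteq\mathrm{Att}(R)$. It extends $\Sigma$ with the following INDs:

- **(M1)** $R^Z[\mathrm{Att}(R)]\le R[\mathrm{Att}(R)]$.
- **(M2)** $R[Z]\le R^Z[Z]$.
- **(M3)** $R^Z[\vec A]\le S^{\sigma(Z)}[\vec B]$ and its inverse, whenever $\sigma=R[\vec A]\le S[\vec B]$ is in $\Sigma$ and is cyclic on $Z$.

### 5.1 Soundness

**Lemma 13.** *Given an $\mathbb L_\omega$-model of $\Sigma$, let $R^Z$ consist of the $R$-tuples in the support whose level is maximal among the $R$-tuples with the same values on $Z$. This expansion of the support satisfies $\Sigma^\omega$. The support of an $\mathbb L_0$-model satisfies $\Sigma^0$.*

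*Proof.* (M1) and (M2) are clear. Let $\sigma$ be cyclic on $Z$, and fix values $z$ that occur in $R$ at $Z$. The order of $\mathbb L_\omega$ is antisymmetric, so $R[Z](z)=S[\sigma(Z)](z)$. Let this element be $(i,m)$.

For each $\vec a$ that extends $z$, let $m_{\vec a}$ be the total multiplicity of the level-$i$ tuples of $R$ with $\vec a$ at $\vec A$. Define $m'_{\vec a}$ in the same way for $S$ and $\vec B$. No tuple extending $z$ has a level above $i$, so $\sigma$ gives $m_{\vec a}\le m'_{\vec a}$. Both families sum to $m$. Hence $m_{\vec a}=m'_{\vec a}$ for all $\vec a$, which proves (M3).

In an $\mathbb L_0$-model we have $R^\emptyset=R$, so (M3) yields the inverses in $\Sigma^0$. ∎

### 5.2 Completeness

Fix $\rho\in\{0,\omega\}$ and a relation name $R$. We build a finite model around one $R$-tuple. For $\rho=\omega$, the idea is to chase forwards until some set of values has persisted for a long time, and then to close the chase around this set at a higher level.

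For a vertex $p$ of $G_\Sigma$, let $\Gamma_p$ be its strongly connected component, viewed as a row graph. At most one $\sigma$-edge enters each of its rows, since $\sigma$ is injective on attributes. Let $\Gamma'_p$ be the cover given by Lemma 11 for $n+1$ rows.

**Construction.** We build a tree of *pieces*, each with an *entry row*. The first entry row, the *root*, is an $R$-row with an injective tuple.

An entry row $s$, labelled $S$, either forms a piece by itself or is expanded to a *block* with a *kernel* $Y$, which is a set of values of $s$. To expand $s$, let $\vec C$ enumerate the attributes at which $s$ holds $Y$, and put $p=S[\vec C]$. Take a copy of $\Gamma'_p$, identify $s$ with a row over $p$, and make all other values in the copy fresh. By connectedness, every row of the block that lies over $S'[\vec C']$ holds $t_s(\vec C)$ at $\vec C'$.

Whenever a row $r$ of a piece lacks an outgoing $\sigma$-edge required for completeness, we add such an edge, called a *link*, to a new row. The new row has the values prescribed by $\sigma$ and distinct fresh values elsewhere. It is the entry row of a child piece.

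A link is *cyclic on a set of values* $Y$ if $r$ contains $Y$ and $\sigma$ is cyclic on the attributes at which $r$ holds $Y$. By construction,
$$\text{no link that leaves a block is cyclic on its kernel.}\tag{2}$$

It remains to say which entry rows are expanded. For $\rho=0$, all are, with kernel $\emptyset$.

For $\rho=\omega$, let $N$ be $n+1$ times the maximal arity. An entry row $s$ is *ripe for* $Y$ if the branch leading to it has distinct entry rows $s_0,\dots,s_N=s$, in this order, such that

- any two of them have exactly the values $Y$ in common, and
- all links between $s_0$ and $s$ are cyclic on $Y$.

If $s$ is ripe for some set, we expand it with an inclusion-minimal such set as kernel. Otherwise $s$ forms a piece by itself.

**Lemma 14.** *The construction terminates, and its tuples form the support of an $\mathbb L_\rho$-model of $\Sigma$.*

*Proof.* Let $\rho=0$. Each link leads to a strictly later strongly connected component among the vertices $S[\emptyset]$, so the tree is finite. An IND that is cyclic on $\emptyset$ labels only edges inside blocks. Any other IND labels only links, and links have distinct targets. Thus the constant function is a $0$-levelling, and Lemma 9 applies.

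Let $\rho=\omega$. If the tree is finite, the depth of the pieces is a levelling, and Lemma 9 applies again. Suppose it is infinite. It is finitely branching, so it has an infinite branch, with entry rows $r_0,r_1,\dots$. Each value occurs in an interval of these rows. Let $Y^*$ be the set of values that occur in all but finitely many of them. Choose $j_0$ such that $r_j$ contains $Y^*$ for all $j\ge j_0$.

First, only finitely many blocks on the branch have a kernel $Y\not\supseteq Y^*$. Suppose $r_j$, with $j>j_0$, is the entry row of such a block. Its witness $s_{N-1}$ shares only $Y$ with $r_j$, so it precedes $r_{j_0}$. Hence $r_{j_0}$ contains $Y$, and all links from $r_{j_0}$ to $r_j$ are cyclic on $Y$. By (2), the next link is not. So $j$ is determined by $Y$, which ranges over the subsets of the values of $r_{j_0}$.

Next, fix an enumeration of $Y^*$. Beyond the blocks just considered, follow the vertex of $G_\Sigma$ at which this sequence is held. A link moves the vertex along an edge. A block keeps it in the same strongly connected component, because the kernel contains $Y^*$. The component is therefore eventually constant, and all sufficiently late links are cyclic on $Y^*$.

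Finally, each value outside $Y^*$ occurs in only finitely many $r_j$. It follows that all sufficiently late $r_j$ are ripe for $Y^*$. Their pieces are blocks whose kernels contain $Y^*$, and by minimality equal $Y^*$. This contradicts (2). ∎

**Lemma 15.** *Let $I$ be a structure that satisfies $\Sigma^\rho$. Every pattern in the profile of the root tuple is true of every $R$-tuple $u$ of $I$.*

*Proof.* If $\rho=0$, interpret every $S^Z$ as $S$. Then $I$ satisfies $\Sigma^\omega$ in both cases.

Take a match of the pattern, and let $Q$ consist of the root and at most $n$ rows that carry the facts used. Call a value *active* if it occurs in a row of $Q$. There are at most $N$ active values. Call a row *relevant* if it lies in $Q$ or is an endpoint of a link on the way from the root to a piece that meets $Q$. Each piece has at most $n+1$ relevant rows.

Working away from the root, we assign to each relevant $S$-row $r$ a tuple $u_r$ and a set $W_r$ of active values of $r$. We maintain three conditions:

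- (a) $u_r$ belongs to $S^Z$ in $I$, where $Z$ is the set of attributes at which $r$ holds $W_r$.
- (b) Within a piece, all $W_r$ are equal, and a single map on values sends each $t_r$ to $u_r$.
- (c) The maps of a parent piece and a child piece agree on the active values passed by their link.

For $\rho=0$, we take $W_r=\emptyset$ throughout in place of the sets chosen below. This does not affect (a), since $S^Z=S$.

*The root.* Assign $u$ to it, together with the set of all values of the root. Condition (a) holds by (M2).

*A link from $r$ to $s$, labelled $\sigma$.* If the link is cyclic on $W_r$, obtain $u_s$ from $u_r$ by (M3), and put $W_s=W_r$. Otherwise, let $W_s$ be the set of all active values of $s$. Apply (M1) and $\sigma$ to $u_r$, and then apply (M2) for the attributes at which $s$ holds $W_s$. The resulting tuple $u_s$ satisfies (a) and (c).

*A block over $\Gamma_p$, with entry row $s$ and kernel $Y$.* We claim that $W_s\subseteq Y$. This is trivial for $\rho=0$. For $\rho=\omega$, the $N+1$ witnesses of ripeness are pairwise disjoint outside $Y$. So some $s_i$ has no active value outside $Y$, and $W_{s_i}\subseteq Y$. Every link from $s_i$ to $s$ is cyclic on $Y$, and hence on $W_{s_i}$. Thus $W_s=W_{s_i}$, proving the claim.

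Write $p=S[\vec C]$. By the claim, $s$ holds $W_s$ at $\{C_j:j\in J\}$ for some set of indices $J$. Use Lemma 11 to map the relevant rows of the block into $\widetilde\Gamma_p$.

Now map the tree $\widetilde\Gamma_p$ into $I$, starting by sending the image of $s$ to $u_s$. We send each row over $S'[\vec C']$ to a tuple of $(S')^{Z'}$, where $Z'=\{C'_j:j\in J\}$. Every edge of $\Gamma_p$ is cyclic on the corresponding set, so (M3) supplies the next tuple in whichever direction the edge is crossed. Since the filling is free, this defines a map on values. Composing the two maps establishes (a) and (b) for the block.

The pieces that contain a given value form a subtree whose links pass that value on. Conditions (b) and (c) therefore give a single map on the active values. It sends the root tuple to $u$ and, by (a) and (M1), every row of $Q$ to a fact of $I$. Hence the pattern is true of $u$. ∎

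**Theorem 16.** *Let $\rho=\mathrm{rk}(\mathbb K)\in\{0,\omega,\infty\}$. Then $D,\Sigma\models_{\mathbb K}q$ if and only if $D,\Sigma^\rho\models q$.*

*Proof.* By Theorem 8 we may assume $\mathbb K=\mathbb L_\rho$. The case $\rho=\infty$ is Theorem 2(1). In the other cases, Lemma 13 gives the direction from right to left.

Conversely, let $I\supseteq D$ satisfy $\Sigma^\rho$ and falsify $q$. For each $\alpha\in D$, take the model of Lemma 14 for its relation name, and let $\Pi_\alpha$ be the profile of the root tuple. By Lemma 15, all sentences in $\Pi_\alpha(\alpha)$ hold in $I$. So together they do not imply $q$, and Lemma 12 gives a countermodel. ∎

**Corollary 17.** *If $\mathrm{rk}(\mathbb K)\in\{0,\omega,\infty\}$, then $\mathrm{QA}(\mathbb K)$ is PSPACE-complete. Moreover, from $\Sigma$ and $q$ one can compute a UCQ that holds in $D$ exactly when $D,\Sigma\models_{\mathbb K}q$.*

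*Proof.* Apply the steps of Theorem 2(2) for $\Sigma^\rho$ nondeterministically. They never increase the number of atoms. Although $\Sigma^\omega$ has exponential size, each of its members has polynomial size and can be guessed. Membership in $\Sigma^\rho$ is verified in polynomial space by a reachability test in $G_\Sigma$. Savitch's theorem gives the upper bound.

Only finitely many CQs arise up to renaming, and those over the original schema form the required UCQ. Hardness is proved in Appendix B. ∎

## 6 Monoids of Finite Non-Zero Rank

The construction for rank $\omega$ moves to a higher level whenever it needs one. With a bounded number of levels, a model has to choose where to use them. We first give an algorithm that handles these choices, and then show that they make the problem hard.

### 6.1 Upper Bounds

The argument in this subsection applies to all ranks. An *$R$-type* is a set $\Pi$ of $R$-patterns that contains the atom $R(\mathrm{Att}(R))$ and every $R$-pattern logically implied by $\Pi$. The profile of a tuple in the support of a model is a type. Types of different relation names are regarded as distinct. Let $\Pi|_{\vec A}$ consist of the patterns in $\Pi$ whose free variables lie in $\vec A$, with $A_i$ renamed to $y_i$.

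The *type system* has a variable $x_\Pi$ for each type. For each $R[\vec A]\le S[\vec B]$ in $\Sigma$ and each restriction $\kappa$ of an $R$-type to $\vec A$, it has the inequality
$$\bigoplus_{\Pi\text{ an }R\text{-type},\ \Pi|_{\vec A}=\kappa}x_\Pi\ \le\bigoplus_{\Pi\text{ an }S\text{-type},\ \Pi|_{\vec B}=\kappa}x_\Pi.\tag{3}$$
Every $\mathbb K$-model yields a solution, in which $x_\Pi$ is the total annotation of the tuples with profile $\Pi$. Indeed, the restriction to $\vec A$ of the profile of $t$ is the set of patterns true of $t(\vec A)$, so (3) is a sum of instances of the IND.

Call $\Pi$ *$\rho$-feasible* if the type system has an $\mathbb L_\rho$-solution with $x_\Pi\ne0$.

**Lemma 18.** *If an $R$-type $\Pi$ is $\rho$-feasible, then the support of some $\mathbb L_\rho$-model of $\Sigma$ contains an injective $R$-tuple whose profile is contained in $\Pi$.*

*Proof.* Take a solution with $x_\Pi\ne0$, and suppose first that $\rho\le\omega$. For each type with value $(i,m)$, create $m$ rows of that type at level $i$.

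Consider an inequality (3), for an IND $\sigma$, whose right side is $(i,m)$. The rows counted on the left have level at most $i$, and at most $m$ of them have level $i$. Give them $\sigma$-edges to the $m$ rows of level $i$ counted on the right, injectively on those of level $i$. This yields a complete row graph with a levelling. If $\rho=\infty$, create one row for each type with non-zero value, and choose any targets counted on the right.

Let $\Gamma$ be a connected component that contains a row of type $\Pi$. Each row $r$ of $\widetilde\Gamma$ inherits a type $\Pi_r$. We claim that a pattern $\varphi$ belongs to $\Pi_r$ if it is true of $t_r$ within a finite subtree containing $r$. The proof is by induction on the size of the subtree.

Fix a match. Replace every bound variable that is mapped to a value of $r$ by the corresponding attribute. This can only strengthen $\varphi$. Assign each atom to a row onto which it is mapped. An atom assigned to $r$ is the one that $\Pi_r$ contains by the definition of a type.

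For a neighbour $s$ of $r$, the atoms assigned to the branch at $s$ form a pattern $\varphi_s$. Since the filling is free, different $\varphi_s$ share no bound variables, and the free variables of $\varphi_s$ are attributes matched by the edge between $r$ and $s$. By induction, the translation of $\varphi_s$ along this edge lies in $\Pi_s$. The two types have the same restriction to the edge, so $\varphi_s\in\Pi_r$. Thus $\Pi_r$ implies $\varphi$, and the claim follows.

Finally, apply Lemma 11 to $\Gamma$ for $n+1$ rows, and turn $\Gamma'$ into a model by Lemma 9. A pattern true at a row of type $\Pi$ in $\Gamma'$ is true at a row of type $\Pi$ in $\widetilde\Gamma$. By the claim, it belongs to $\Pi$. ∎

**Theorem 19.** *For every $\mathbb K$, the problem $\mathrm{QA}(\mathbb K)$ is in 2EXPTIME, and in coNP in data complexity.*

*Proof.* By Theorem 8, assume $\mathbb K=\mathbb L_\rho$. Then $D,\Sigma\not\models_{\mathbb K}q$ if and only if there are $\rho$-feasible types $\Pi_\alpha$, for $\alpha\in D$, such that $\bigcup_\alpha\Pi_\alpha(\alpha)$ does not imply $q$. For one direction, take the profiles of the facts in a countermodel. The other follows from Lemmas 18 and 12.

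There are exponentially many patterns and doubly exponentially many types. Each implication test evaluates a query of polynomial size on a canonical database of exponential size.

For finite $\rho$, Lemma 7 shows that the feasible types are those outside $T_{\rho+1}$. For $\rho=\omega$, they are those outside $T_\omega$. For $\rho=\infty$, we repeatedly delete the variables on the left of an inequality that has no variables left on its right. In each case, the time is polynomial in the size of the type system.

Trying all choices of types therefore takes doubly exponential time. For fixed $\Sigma$ and $q$, a choice can be guessed and checked in polynomial time. ∎

The same method handles annotated inputs.

**Corollary 20.** *Suppose each fact $\alpha\in D$ comes with a non-zero $d_\alpha\in K$, and only models that annotate each $\alpha$ with at least $d_\alpha$ are admitted. Then entailment depends on $\mathbb K$ and the $d_\alpha$ only through the ranks $\mathrm{rk}(d_\alpha)$. Given these ranks, the bounds of Theorem 19 hold.*

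*Proof.* Use the criterion in the preceding proof, now requiring $\Pi_\alpha$ to be $\mathrm{rk}(d_\alpha)$-feasible. A countermodel yields a $\mathbb K$-solution with $x_{\Pi_\alpha}\ge d_\alpha$, so $\mathrm{rk}(x_{\Pi_\alpha})\le\mathrm{rk}(d_\alpha)$. Feasibility follows from Lemma 7, or by taking supports if $\mathrm{rk}(d_\alpha)=\infty$.

Conversely, Lemmas 18 and 6 give a $\mathbb K$-model for each $\alpha$ in which all non-zero annotations are at least $d_\alpha$. Lemma 12 combines these models. ∎

### 6.2 Lower Bounds

For $k\ge0$, the *ladder* $\Lambda_k$ has relation names $U_i$ and $E_i$ for $0\le i\le k$, all with attributes $\vec X,A,B$. Its INDs are
$$U_i[\vec XAB]\le E_i[\vec XAB],\qquad E_i[\vec XB]\le E_i[\vec XA],\qquad E_i[\vec X]\le U_{i+1}[\vec X],$$
the last one for $i<k$. Define
$$\chi_i(\vec x)=\exists a,b,c\,\big(U_i(\vec x,a,b)\wedge E_i(\vec x,c,a)\big).$$
Avoiding $\chi_i$ uses up one level, as in Example 1.

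**Lemma 21.**

1. *In an $\mathbb L_\omega$-model of $\Lambda_k$, suppose that $U_i[\vec X](\vec x)\ne0$ and $\chi_i(\vec x)$ fails. Then $E_i[\vec X](\vec x)$ has a higher level than $U_i[\vec X](\vec x)$.*
2. *In an $\mathbb L_k$-model of $\Lambda_k$ with $U_0[\vec X](\vec x)\ne0$, some $\chi_i(\vec x)$ holds.*
3. *For all $\vec x$, $m\geq1$ and $0\le j\le k+1$, there is a model of $\Lambda_k$ in which every tuple has $\vec x$ at $\vec X$, $U_0[\vec X](\vec x)=(0,m)$, and $\chi_i(\vec x)$ holds exactly when $i=j$. It is an $\mathbb L_k$-model if $j\le k$, and an $\mathbb L_{k+1}$-model otherwise.*

*Proof.* (1) By the first IND, the level is at least as high. Suppose the levels are equal, and take a fact $U_i(\vec x,a,b)$ of that level. Then $E_i(\vec x,a,b)$ has that level too, so it belongs to the relation $E_i^{\vec X}$ of Lemma 13. The second IND is cyclic on $\vec X$. Its inverse in (M3) gives a fact $E_i(\vec x,c,a)$, so $\chi_i(\vec x)$ holds, a contradiction.

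(2) Otherwise, by (1) and the third IND, $E_k[\vec X](\vec x)$ would have level at least $k+1$.

(3) For $i\ne j$, let $\ell_i=i$ if $i<j$, and $\ell_i=i-1$ if $i>j$. Annotate $U_i(\vec x,0,1)$ and $E_i(\vec x,0,1)$ with $(\ell_i,m)$, and $E_i(\vec x,1,1)$ with $(\ell_i+1,m)$. If $j\le k$, annotate $U_j(\vec x,1,1)$ and $E_j(\vec x,1,1)$ with $(j,m)$. The claims follow by inspection. ∎

For $k\ge1$, a ladder thus makes a free choice for each $\vec x$. Fix a relation name $R$ and an integer $d\geq1$. A *colouring* of a database assigns a colour $v\in\{0,1\}^d$ to each $R$-tuple. Queries refer to colours through atoms $C_v(\vec x)$.

**Lemma 22.** *Fix $1\le k<\omega$. From $\Sigma$ and a UCQ $q$ with colour atoms, one can compute $\Sigma'$ and $q'$ in polynomial time so that the following hold for every $D$ over the original schema.*

1. *If $D,\Sigma'\not\models_{\mathbb L_k}q'$, then some database that contains $D$ and satisfies $\Sigma$ has a colouring that falsifies $q$.*
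2. *If the support of some $\mathbb N$-model of $\Sigma$ contains $D$ and has such a colouring, then $D,\Sigma'\not\models_{\mathbb L_k}q'$.*

*Proof.* Add $d$ disjoint copies of $\Lambda_k$ with $\vec X=\mathrm{Att}(R)$, and the IND $R[\vec X]\le U_0[\vec X]$ for each copy. Write $\chi_i^l$ for $\chi_i$ in copy $l$. In $q$, replace $C_v(\vec x)$ by $\bigwedge_l\chi^l_{v_l}(\vec x)$. Add the disjuncts $\exists\vec x\,\chi_i^l(\vec x)$ for all $l$ and all $i\ge2$.

(1) In a countermodel, Lemma 21(2) gives each $R$-tuple $\vec x$ a colour $v$ such that all $\chi^l_{v_l}(\vec x)$ hold. A match of $q$ under this colouring would be a match of $q'$.

(2) Put the $\mathbb N$-model at level $0$. For each $R$-tuple of multiplicity $m$ and colour $v$, add in copy $l$ the model of Lemma 21(3) with $j=v_l$. The result satisfies $\Sigma'$ and falsifies $q'$. ∎

**Theorem 23.** *If $1\le\mathrm{rk}(\mathbb K)<\omega$, then $\mathrm{QA}(\mathbb K)$ is 2EXPTIME-hard. It is coNP-hard for a fixed set of INDs and a fixed CQ.*

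*Proof.* By Theorem 8 and Lemma 3, it suffices to consider $\mathbb L_k$ and UCQs. Represent a 3-uniform hypergraph as a database with a unary relation $R$ of vertices and a ternary relation of edges. Apply Lemma 22 with $\Sigma=\emptyset$, $d=1$, and the query stating that some edge is monochromatic. Non-entailment is then equivalent to 2-colourability, which is NP-complete (Lovász 1973). The 2EXPTIME bound is proved in Appendix C. ∎

## 7 Main Theorems

The ladder also shows that no two ranks can be merged.

**Theorem 24 (Classification).** *For non-trivial positive commutative monoids $\mathbb K$ and $\mathbb K'$, the following are equivalent:*

1. *$\mathrm{rk}(\mathbb K)\le\mathrm{rk}(\mathbb K')$.*
2. *For every $\Sigma$, each support of a $\mathbb K$-model of $\Sigma$ is the support of a $\mathbb K'$-model of $\Sigma$.*
3. *For all $D$, $\Sigma$ and CQs $q$, if $D,\Sigma\models_{\mathbb K'}q$ then $D,\Sigma\models_{\mathbb K}q$.*
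4. *Whenever a finite set of FDs and INDs entails an FD over $\mathbb K'$-databases, it does so over $\mathbb K$-databases.*

*Proof.* The monoids $\mathbb L_0,\mathbb L_1,\dots,\mathbb L_\omega$ are nested, and supports of models are $\mathbb B$-models. So (1) implies (2) by Theorem 8. Queries and FDs depend only on supports, so (2) implies (3) and (4).

Suppose now that $\mathrm{rk}(\mathbb K)>\mathrm{rk}(\mathbb K')$. We refute (3) and (4) using ladders in which $\vec X$ is a single attribute $X$.

**Case 1: $\mathrm{rk}(\mathbb K')=k$ is finite.** Let $D=\{U_0(x,0,1)\}$, with $x\notin\{0,1\}$, and let $q=\bigvee_i\exists y\,\chi_i(y)$. By Lemma 21, $D$ and $\Lambda_k$ entail $q$ over $\mathbb L_k$ but not over $\mathbb L_{k+1}$. Together with Lemma 3, this refutes (3).

For (4), extend $\Lambda_k$ with the INDs $U_i[XAB]\le U_{i+1}[XAB]$, the FDs $X\to AB$ on every $U_i$, and the FDs $X\to B$ on every $E_i$. We claim that the FD $B\to A$ on $U_0$ is entailed over $\mathbb L_k$.

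If it fails, $U_0$ contains a tuple $(y,a,b)$ with $a\ne b$. This is then the only tuple with $X$-value $y$ in each $U_i$. Moreover, all $E_i$-tuples with $X$-value $y$ have $B$-value $b$. So every $\chi_i(y)$ fails, contradicting Lemma 21(2).

Over $\mathbb L_{k+1}$, take the model of Lemma 21(3) with $j=k+1$, and add a copy in which $x$ and $0$ are renamed to fresh values. The sum satisfies all premises and violates $B\to A$ on $U_0$.

**Case 2: $\mathrm{rk}(\mathbb K')=\omega$ and $\mathrm{rk}(\mathbb K)=\infty$.** Use the same two examples with $k=0$, and add $E_0[X]\le U_0[X]$. Both entailments now hold over $\mathbb L_\omega$ by Lemma 21(1). The supports of the two countermodels satisfy the new IND, so both entailments fail over $\mathbb B$. ∎

Combining Corollary 17, Theorems 19 and 23, and Lemma 3 gives the dichotomy.

**Theorem 25 (Dichotomy).** *Let $\mathbb K$ be a non-trivial positive commutative monoid.*

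1. *If $\mathrm{rk}(\mathbb K)\in\{0,\omega,\infty\}$, then $\mathrm{QA}(\mathbb K)$ is PSPACE-complete. For fixed $\Sigma$ and $q$ it is definable by a UCQ, and hence in AC$^0$.*
2. *Otherwise, $\mathrm{QA}(\mathbb K)$ is 2EXPTIME-complete. For fixed $\Sigma$ and $q$ it is in coNP, and it is coNP-complete for some choice of them.*

*All lower bounds hold for CQs.*

Over a positive semiring, a UCQ has a non-zero value exactly when it holds in the support. Proposition 5 therefore has the following consequence.

**Corollary 26.** *Positive semirings give rise to exactly three notions of a UCQ being certainly non-zero under INDs, namely those of $\mathbb N$, $\mathbb L_\omega$ and $\mathbb B$. Each is PSPACE-complete to decide.*

## 8 Conclusion

We have determined open-world query answering under inclusion dependencies for all non-trivial positive commutative monoids. The absorption rank captures exactly what queries on supports can observe about the monoid. Ranks $0$, $\omega$ and $\infty$ retain the classical complexity. A finite non-zero rank lets inclusion dependencies simulate disjunction, which raises the complexity but preserves decidability.

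Our conclusions are always statements about supports. We have not treated the least annotation that a query answer must receive, nor the entailment of a weighted IND in the presence of FDs.

## A Proof of Lemma 3

We store the truth table of disjunction in the data, following Gottlob and Papadimitriou (2003). Let $q=q_1\vee\dots\vee q_m$. Add a flag attribute to every relation name and to both sides of every IND. The database $D'$ consists of

- the facts of $D$, with flag $1$;
- an all-zero fact for every original relation name;
- $\mathsf{Zero}(0)$, $\mathsf{One}(1)$, and $\mathsf{Or}(a,b,a\vee b)$ for $a,b\in\{0,1\}$.

Rename the variables of the $q_i$ apart, and let $q_i(z_i)$ have the variable $z_i$ as the flag of all its atoms. Let $q'$ be the existential closure of
$$\mathsf{Zero}(y_0)\wedge\bigwedge_{i=1}^m\big(q_i(z_i)\wedge\mathsf{Or}(y_{i-1},z_i,y_i)\big)\wedge\mathsf{One}(y_m).$$

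In a model of $\Sigma'$ that contains $D'$, the facts with flag $1$ form a model of $\Sigma$ that contains $D$. If $q$ is entailed, some $q_i(1)$ holds. The other conjuncts match the all-zero facts, so $q'$ holds.

Conversely, take a countermodel for $q$ and give all its facts flag $1$. Add the remaining facts of $D'$ with one common non-zero annotation. The result satisfies $\Sigma'$. A match of $q'$ would need some $z_i=1$, and would thus give a match of $q_i$ in the countermodel. ∎

## B Proof of the Lower Bound in Corollary 17

We use the encoding of Casanova, Fagin, and Papadimitriou (1984). As in Lewis and Papadimitriou (1982), determinism makes the reversal of edges harmless.

Fix a deterministic machine for a PSPACE-complete problem whose head moves at every step. Assume it has a unique accepting configuration, which has no successor. On a given input, configurations are words of a polynomial length $m$ over an alphabet $\Omega$, with exactly one symbol carrying the head and the state.

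Use one relation name $R$ with attributes $\{1,\dots,m\}\times\Omega$. A configuration $c=\gamma_1\cdots\gamma_m$ determines the sequence $\vec A_c=((1,\gamma_1),\dots,(m,\gamma_m))$.

For each $i<m$ and each transition that rewrites adjacent symbols $\gamma\gamma'$ to $\delta\delta'$, include an IND. It sends $(i,\gamma),(i+1,\gamma')$ to $(i,\delta),(i+1,\delta')$ and fixes all attributes of the other cells. The edges of $G_\Sigma$ at $R[\vec A_c]$ are then exactly the machine steps into and out of $c$.

Let $D$ consist of one fact with an injective tuple $t$. Let $q$ ask for a fact that holds $t(\vec A_{\mathrm{init}})$ at $\vec A_{\mathrm{acc}}$. If the machine accepts, there is a path from $R[\vec A_{\mathrm{init}}]$ to $R[\vec A_{\mathrm{acc}}]$, so $q$ is entailed over every monoid.

If it does not accept, determinism implies that there is not even an undirected path. The classical chase of $D$ by $\Sigma^0$, with fresh nulls, moves the sequence $t(\vec A_{\mathrm{init}})$ only along undirected paths of $G_\Sigma$. So it falsifies $q$. Theorem 16 gives a countermodel over $\mathbb N$, and Lemma 6 transfers it to every monoid. ∎

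## C Proof of the 2EXPTIME Bound in Theorem 23

The colouring guesses a computation and the query detects errors, as in lower bounds for disjunctive dependencies (Bourhis et al. 2016). Here we must also balance the marginals.

Fix an alternating exponential-space machine for a 2EXPTIME-complete problem (Chandra, Kozen, and Stockmeyer 1981). Assume that all its computations halt and that every non-halting configuration has a first and a second successor. On a given input, configurations are words of length $2^m$, with $m$ polynomial. The outermost cells hold end markers that are never visited. Each inner cell of the $j$th successor is a function of the same cell and its two neighbours in the current configuration.

Let $\vec Z$ and $\vec Z'$ each have $m$ attributes. Use the relation names $\mathsf{Conf}(C\vec Z\vec Z')$, $\mathsf{Cell}(C\vec Z\vec Z')$ and $\mathsf{Next}_j(CC'\vec Z\vec Z')$ for $j=1,2$. The set $\Sigma$ contains
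$$\mathsf{Conf}[C\vec Z\vec Z']\le\mathsf{Cell}[C\vec Z\vec Z'],$$
$$\mathsf{Conf}[C\vec Z\vec Z']\le\mathsf{Next}_j[C\vec Z\vec Z'],\qquad\mathsf{Next}_j[C'\vec Z\vec Z']\le\mathsf{Conf}[C\vec Z\vec Z'].$$
For each $i\le m$, it also contains the IND from $\mathsf{Cell}$ to itself that swaps $Z_i$ and $Z_i'$ and fixes the other attributes. Let $D=\{\mathsf{Conf}(c_0,0^m,1^m)\}$.

In any model, a value $c$ with $\mathsf{Conf}(c,0^m,1^m)$ has a $\mathsf{Next}_j$-successor of the same kind, for $j=1,2$. It also has a cell $\mathsf{Cell}(c,z,\bar z)$ for every address $z\in\{0,1\}^m$, where $\bar z$ is the complement of $z$.

We colour the $\mathsf{Cell}$-tuples by codes for pairs consisting of a symbol and a bit. The bit at the head cell declares whether the configuration is accepting. The query $q$ is the union of the following errors.

1. A colour is not a valid code, an outermost cell lacks its end marker, or a cell of $c_0$ differs from the initial configuration.
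2. A cell of $c$ shows a non-halting state, $c'$ is a $\mathsf{Next}_j$-successor of $c$, and three consecutive cells of $c$ together with the middle cell of $c'$ contradict the $j$th transition function.
3. A head cell shows a halting state, and its bit differs from the verdict of that state.
4. A head cell of $c$ shows an existential or universal state, and its bit is not the disjunction or conjunction, respectively, of the head bits of a $\mathsf{Next}_1$-successor and a $\mathsf{Next}_2$-successor of $c$.
5. The head cell of $c_0$ has bit $0$.

This UCQ has polynomial size. Equality of addresses is expressed by shared variables. An interval of addresses is a union of $O(m)$ sets, each given by a fixed prefix. Consecutive addresses have the form $y\,0\,1\cdots1$ and $y\,1\,0\cdots0$, and triples of consecutive addresses likewise fall into $O(m)$ forms.

Suppose a database contains $D$, satisfies $\Sigma$, and has a colouring without errors. Starting at $c_0$, choose successors until a halting state is shown. By (1) and (2), the chosen values spell out the computation tree. By (3) and (4), their head bits are correct. By (5), the machine accepts.

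Conversely, suppose that the machine accepts, and take its full computation tree, which is finite, with root $c_0$. The map from a node to its $j$th child is injective. Extend it to a permutation $\pi_j$ of the nodes. For every node $c$ and address $z$, give multiplicity $1$ to
$$\mathsf{Conf}(c,0^m,1^m),\qquad\mathsf{Cell}(c,z,\bar z),\qquad\mathsf{Next}_j(c,\pi_j(c),0^m,1^m).$$
Since the $\pi_j$ are permutations, this is an $\mathbb N$-model of $\Sigma$. The intended colouring has no errors, because the added successor pairs start at halting configurations.

By Lemma 22, $D,\Sigma'\not\models_{\mathbb L_k}q'$ if and only if the machine accepts. As 2EXPTIME is closed under complement, the lower bound follows. ∎
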